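\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\Ex}{\mathop{\mathbb{{}E}}\nolimits}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\,\|\,}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Local-to-Global Contraction from Typical Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the local-to-global theorem for relative entropy of \citet{GM20} and \citet{CLV21} to complexes whose links contract only on average.
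Every weighted complex is a mixture of complexes that contract at $1-\eta$ times the rate of that theorem, and the information in the mixture is at most $1/\eta$ times a weighted sum of average local defects.
We also prove that the rate is optimal for monotone profiles, so the product bound of \citet{AL20} fails for relative entropy.
\end{abstract}

\maketitle

\section{Introduction}

Many Markov chains, among them Glauber dynamics and the basis-exchange walk, move between the facets of a weighted simplicial complex.
Local-to-global theorems bound their rate of convergence in terms of one weighted graph for each link.
For variance this was done by \citet{KO20} and \citet{AL20}, and it led to rapid mixing for matroids and for spin systems \citep{ALOV19,ALO20}.

Sharp mixing times usually require relative entropy.
Following the work of \citet{CGM21} on matroids, \citet{GM20} and \citet{CLV21} independently proved a general theorem (Theorem~\ref{thm:GM} below).
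If relative entropy contracts by a factor $s_j>1$ in the link of every face of size $j$, then it contracts globally at an explicit rate $\kappa$ determined by the profile $(s_j)$.
Entropic independence \citep{AJKPV22} and localization schemes \citep{CE22} later gave other ways to pass from links to the whole complex.

Control of \emph{every} link is a strong requirement, and there have been several attempts to relax it.
\citet[Theorem 47]{AASV21} allow the local factor to depend on the face, and average a product of such factors over the orderings of a face.
This idea was developed by \citet{ALV22} and \citet{AJKPV24}, and \citet{HT26} average over random sets of free coordinates in a different way.
A worst case remains in these results.
For a spin system, one averages over which coordinates are pinned, but one still has to consider every configuration from which the pinned values could be taken.
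\citet{HMRW25} do use bounds that hold only with high probability along a localization, and obtain functional inequalities with an additive error.

Our main result, Theorem~\ref{thm:main}, has no worst-case hypothesis, and it produces contraction inequalities with no additive error.
We attach to each link a defect, which is zero if the local inequality holds there.
Let $\Xi$ be a weighted sum, over the levels, of the \emph{expected} defect of a random link.
For every $\eta\in(0,1)$ we write the distribution $\pi$ on facets as
\[
  \pi=\sum_u\omega_u\mu^u
  \qquad\text{with}\qquad
  \sum_u\omega_u D(\mu^u\dv\pi)\le \frac{\Xi}{\eta},
\]
in such a way that every $\mu^u$ contracts relative entropy at rate $(1-\eta)\kappa$.
The theorem of Guo and Mousa and of Chen, Liu and Vigoda is the case $\Xi=0$.
When $\Xi$ is small, a slight reweighting of $\pi$ contracts at nearly their rate, and the original walk comes close to $\pi$ from a warm start (Corollary~\ref{cor:warm}).
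With bounded marginals, $\Xi$ is controlled by the outlying eigenvalues of a random link.
This gives an average-case form of the passage from spectral independence to block factorization (Corollary~\ref{cor:spectral}).

Theorem~\ref{thm:exceptional} deals with links about which nothing at all is known, and its bounds depend neither on the number of vertices nor on the smallest weight.
If exceptional faces are rare inside each facet, then $\pi$ itself contracts at rate $(1-\eta)\kappa$.
If they are only rare under $\pi$, then a nearby distribution does.

One might also hope to improve the rate.
\citet{GM20} show that, for variance and for admissible profiles, their recursion is never better than the product bound of \citet{AL20}.
We prove that for relative entropy the recursion is exact whenever $2>s_0\ge s_1\ge\dots>1$ (Theorem~\ref{thm:sharp}).
This remains so if $\pi$ may be reweighted at any bounded cost, and it also holds for the modified log-Sobolev constant.
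The bound $\Xi/\eta$ cannot be improved in general either (Proposition~\ref{prop:information}).

The proofs use three earlier ideas.
Lemma~\ref{lem:recursion} is the recursion of \citet{GM20} and \citet{CLV21} with error terms added.
Lemma~\ref{lem:envelope} rests on the description of strong data processing constants by a lower convex envelope, due to \citet{AGKN13} and going back to \citet{WW75}.
Decompositions of a measure into well-behaved pieces at a small cost in information were studied by \citet{Aus18,Aus20} and \citet{Eld20}, whose pieces are concentrated, close to products, or weakly correlated.

\section{Preliminaries}

All sets are finite and all logarithms are natural.
We write $D(\cdot\dv\cdot)$ for the Kullback--Leibler divergence, $H$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information.
Let $\phi(x):=x\log x-x+1$.
This function is convex and nonnegative on $[0,\infty)$, and
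\[
  \Ent_\mu(f):=\Ex_\mu\phi(f)-\phi(\Ex_\mu f),
  \qquad
  D(\nu\dv\mu)=\Ex_\mu\phi(\nu/\mu)=\Ent_\mu(\nu/\mu).
\]
The functional $\Ent_\mu$ is homogeneous of degree one.

\subsection{Simplicial complexes}

Let $\cC$ be a pure simplicial complex whose facets have size $d\ge2$, and let $\cC(j)$ be its set of faces of size $j$.
We fix a distribution $\pi$ of full support on $\cC(d)$.
The link of a face $S$ is $\cC_S:=\{T\setminus S: S\subseteq T\in\cC\}$.

For a distribution $\nu$ on faces of a fixed size, $\nu_j$ is the law of a uniformly random $j$-subset of $T\sim\nu$.
We write $\nu_S$ for the law of $T\setminus S$ given $S\subseteq T$, and $\nu_{S,i}:=(\nu_S)_i$.
Put
\[
  D_j(\nu\dv\mu):=D(\nu_j\dv\mu_j).
\]
If the elements of $T$ are listed in random order, then $D_j$ is the divergence between the two laws of the first $j$ elements.
Hence $0=D_0\le D_1\le\dots\le D_d$, and the chain rule gives
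\begin{equation}\label{eqn:chain}
  D_{j+i}(\nu\dv\pi)-D_j(\nu\dv\pi)=\sum_{S\in\cC(j)}\nu_j(S)\,D_i(\nu_S\dv\pi_S).
\end{equation}
Terms of weight zero are omitted from such sums.

A \emph{spin system} is the law of a random vector $(X_1,\dots,X_d)$, where a configuration $x$ is identified with the facet $\{(i,x_i):i\le d\}$.
Its links are obtained by pinning coordinates.
In this case $D_j$ is the divergence between the marginals on $j$ coordinates, averaged over the choice of these coordinates.

\subsection{Random walks and entropy contraction}

Let $1\le\ell<d$.
A distribution $\mu$ on $\cC(d)$ \emph{contracts to level $\ell$ at rate $t$} if
\[
  D_\ell(\nu\dv\mu)\le(1-t)\,D_d(\nu\dv\mu)
  \qquad\text{for every distribution $\nu$ on $\supp\mu$.}
\]
The down-up walk $P$ of $\mu$ through level $\ell$ keeps a uniformly random $\ell$-subset of the current facet and resamples the rest from $\mu$.
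By data processing, $D(\nu P\dv\mu)\le D_\ell(\nu\dv\mu)$, so each step removes at least a fraction $t$ of the divergence.
It is also standard that $t$ is a lower bound for the modified log-Sobolev constant
\[
  \rho(P):=\inf_f\frac{\Ex_\mu\big[f\,(\log f-P\log f)\big]}{\Ent_\mu(f)},
\]
where $f$ is positive and nonconstant.
We denote the walk of $\pi$ through level $d-1$ by $P^\vee_d$.
For a spin system it is the Glauber dynamics.

For $|S|\le d-2$, the local walk $G_S$ moves from a vertex $v$ of $\cC_S$ to $v'$ with probability proportional to $\pi_{S,2}(\{v,v'\})$.
It is self-adjoint on $L^2(\pi_{S,1})$, with eigenvalues $1=\lambda_1(G_S)\ge\lambda_2(G_S)\ge\cdots$, and $\langle g,G_Sg\rangle$ is the mean of $g(v)g(v')$ for $\{v,v'\}\sim\pi_{S,2}$.
As in \citet{CGM21}, we apply the Gibbs variational principle to $g(v)g(v')$.
For a distribution $\tau$ on $\cC_S(2)$ and a function $g\ge0$ that is positive on $\supp\tau_1$, it gives
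\begin{equation}\label{eqn:gibbs}
  D(\tau\dv\pi_{S,2})\ge 2\Ex_{\tau_1}\log g-\log\langle g,G_Sg\rangle .
\end{equation}

Given numbers $s_0,s_1,\ldots>1$, define
\[
  \gamma_j:=\prod_{i=0}^{j-1}(s_i-1),
  \qquad
  \Gamma_j:=\sum_{i=0}^{j-1}\gamma_i,
\]
so that $\gamma_0=\Gamma_1=1$.

\begin{theorem}[Main theorem of \citealp{GM20}]\label{thm:GM}
Suppose that, for all $0\le j\le d-2$ and $S\in\cC(j)$,
\begin{equation}\label{eqn:local}
  D(\tau\dv\pi_{S,2})\ge s_j\,D(\tau_1\dv\pi_{S,1})
  \qquad\text{for every distribution $\tau$ on $\cC_S(2)$.}
\end{equation}
Then $D(\nu\dv\pi_k)\ge\frac{\Gamma_k}{\Gamma_{k-1}}D(\nu_{k-1}\dv\pi_{k-1})$ for all $2\le k\le d$ and all distributions $\nu$ on $\cC(k)$.
\end{theorem}

The ratio $\Gamma_k/\Gamma_{k-1}$ is called $v_{k-2}$ in that paper.
It also allows $s_j=1$, which makes the conclusion trivial for $k\ge j+2$.
Multiplying the inequalities shows that $\pi$ contracts to level $\ell$ at rate $1-\Gamma_\ell/\Gamma_d$.
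\citet[Theorem 5.4]{CLV21} reach this conclusion using \eqref{eqn:local} only for those $\tau$ that come from the top level.
Accordingly, we call the link of $S$ \emph{$s$-good} if
\[
  D_2(\nu\dv\pi_S)\ge s\,D_1(\nu\dv\pi_S)
  \qquad\text{for every distribution $\nu$ on the facets of $\cC_S$.}
\]
Our positive results are based on this weaker notion, whereas the examples of Theorem~\ref{thm:sharp} satisfy \eqref{eqn:local}.

\subsection{Mixtures and defects}

A \emph{mixture} $M$ of a distribution $\mu$ is a finite representation $\mu=\sum_u\omega_u\mu^u$, with weights $\omega_u>0$ and distributions $\mu^u$, which we call its components.
Put
\[
  I_j(M):=\sum_u\omega_u D_j(\mu^u\dv\mu),
  \qquad
  I(M):=\sum_u\omega_u D(\mu^u\dv\mu).
\]
If $U\sim\omega$ and $T\sim\mu^U$, then $I(M)=I(U;T)$, and $I_j(M)$ is the mutual information between $U$ and a random $j$-subset of $T$.
For $|S|\le d-2$ and $s>1$, the \emph{defect} of the link of $S$ is
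\[
  \xi_S(s):=\sup\big\{\,s\,I_1(M)-I_2(M)\;:\;M\text{ a mixture of }\pi_S\,\big\}.
\]
The mixture with one component shows that $\xi_S(s)\ge0$.
The defect can be bounded from the weighted graph of the link alone.

\begin{lemma}\label{lem:defect}
Let $|S|\le d-2$ and $s>1$.
\begin{enumerate}
\item If the link of $S$ is $s$-good, then $\xi_S(s)=0$.
\item If the link has $n$ vertices, then $\xi_S(s)\le(s-1)\log n$.
\item For a spin system and $s\le2$, the defect $\xi_S(s)$ is at most the mutual information $I(X_i;X_{i'})$ under $\pi_S$, averaged over pairs of free coordinates $i\ne i'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), apply the local inequality to each component.
For (2), use $I_2\ge I_1$ and $I_1\le\log n$.
For (3), note that $2I_1-I_2$ is the average over pairs of
\[
  I(U;X_i)+I(U;X_{i'})-I(U;X_i,X_{i'})=I(X_i;X_{i'})-I(X_i;X_{i'}\mid U)\le I(X_i;X_{i'}).\qedhere
\]
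\end{proof}

\section{Decay of relative entropy from average defects}\label{sec:average}

In this section and the next we fix integers $1\le\ell<k\le d$ and arbitrary numbers $s_0,\dots,s_{k-2}>1$.
Set
\begin{equation}\label{eqn:parameters}
  \kappa:=1-\frac{\Gamma_\ell}{\Gamma_k},
  \qquad
  W_j:=\frac{\Gamma_{j+1}}{\gamma_{j+1}},
  \qquad
  \Xi:=\sum_{j=0}^{k-2}W_j\Ex_{S\sim\pi_j}\xi_S(s_j).
\end{equation}
The basic case is $k=d$ and $\ell=d-1$.
A smaller $k$ lets us ignore the links nearest to the top.

We begin with the numerical part of the argument.

\begin{lemma}\label{lem:recursion}
Let $0=E_0\le E_1\le\dots\le E_d$ and $r_0,\dots,r_{k-2}\ge0$ satisfy
\[
  s_j(E_{j+1}-E_j)-(E_{j+2}-E_j)\le r_j
  \qquad(0\le j\le k-2).
\]
Then
\[
  E_d-\frac{E_d-E_\ell}{\kappa}\le\sum_{j=0}^{k-2}W_jr_j .
\]
\end{lemma}
\begin{proof}
Let $y_j:=(E_{j+1}-E_j)/\gamma_j$ for $0\le j<k$.
The hypothesis reads $y_j-y_{j+1}\le r_j/\gamma_{j+1}$.
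Since the $r_j$ are nonnegative,
\[
  y_i\le y_{i'}+\sum_{j=i}^{k-2}\frac{r_j}{\gamma_{j+1}}
  \qquad\text{whenever }0\le i<\ell\le i'<k .
\]
Multiply by $\gamma_i\gamma_{i'}/(\Gamma_k-\Gamma_\ell)$ and sum over all such $i$ and $i'$.
The coefficient of $r_j/\gamma_{j+1}$ is at most $\sum_{i\le j}\gamma_i=\Gamma_{j+1}$, so
\[
  E_\ell\le\frac{\Gamma_\ell}{\Gamma_k-\Gamma_\ell}\,(E_k-E_\ell)+\sum_{j=0}^{k-2}W_jr_j .
\]
Now use $\Gamma_\ell/(\Gamma_k-\Gamma_\ell)=1/\kappa-1$ and $E_k\le E_d$.
\end{proof}

In \eqref{eqn:chain} the links are weighted by $\nu$, which may concentrate on the worst of them.
This is why Theorem~\ref{thm:GM} needs every link.
After averaging over the components of a mixture, the links are weighted by $\pi$.

\begin{lemma}\label{lem:mixture}
Every mixture $M$ of $\pi$ satisfies
\[
  I_d(M)-\frac{I_d(M)-I_\ell(M)}{\kappa}\le\Xi .
\]
\end{lemma}
\begin{proof}
Let $M$ be $\pi=\sum_u\omega_u\mu^u$, and let $S\in\cC(j)$ with $j\le k-2$.
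The quantity $\nu_j(S)\nu_S(R)=\nu(S\cup R)/\binom dj$ is linear in $\nu$.
Therefore
\[
  \pi_S=\sum_u\frac{\omega_u\,\mu^u_j(S)}{\pi_j(S)}\,\mu^u_S
\]
is a mixture of $\pi_S$, which we call $M_S$.
Apply \eqref{eqn:chain} to each $\mu^u$ and average with the weights $\omega_u$.
For $i=1,2$ this gives
\[
  I_{j+i}(M)-I_j(M)=\sum_{S\in\cC(j)}\pi_j(S)\,I_i(M_S).
\]
As $s_jI_1(M_S)-I_2(M_S)\le\xi_S(s_j)$, Lemma~\ref{lem:recursion} applies with $E_j=I_j(M)$ and $r_j=\Ex_{S\sim\pi_j}\xi_S(s_j)$.
\end{proof}

It remains to choose the mixture.
For $t\in(0,1)$ and a distribution $\nu$ on $\cC(d)$, let
\[
  J_t(\nu):=(1-t)\,D_d(\nu\dv\pi)-D_\ell(\nu\dv\pi).
\]
This is a continuous function with $J_t(\pi)=0$.
Part (1) of the next lemma is one direction of the characterisation by \citet{AGKN13}, and we include its short proof.

\begin{lemma}\label{lem:envelope}
Let $t\in(0,1)$.
\begin{enumerate}
\item Suppose that $\Lambda$ is affine and that $\mu$ minimises $J_t-\Lambda$ among the distributions on $\supp\mu$.
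Then $\mu$ contracts to level $\ell$ at rate $t$.
\item There is a mixture $M$ of $\pi$ whose components all contract to level $\ell$ at rate $t$, and for which $I_d(M)-I_\ell(M)\le t\,I_d(M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We work on the simplex of distributions on $\supp\mu$, which has $\mu$ in its relative interior.
Let $Q(\nu):=(1-t)D_d(\nu\dv\mu)-D_\ell(\nu\dv\mu)$.
The difference $D_j(\nu\dv\pi)-D_j(\nu\dv\mu)=\Ex_{\nu_j}\log(\mu_j/\pi_j)$ is linear in $\nu$, so $J_t-\Lambda=Q+\Lambda'$ with $\Lambda'$ affine.
Each $D_j(\cdot\dv\mu)$ is smooth near $\mu$ and is minimised there, so the derivative of $Q$ at $\mu$ is zero.
The derivative of $Q+\Lambda'$ at its minimiser $\mu$ is zero too.
Hence $\Lambda'$ is constant, and $Q\ge Q(\mu)=0$ on the whole simplex.

(2) The convex hull of the graph of $J_t$ is compact.
Its lower boundary is the graph of a convex function $\check J\le J_t$.
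The point $(\pi,\check J(\pi))$ belongs to the hull, so there is a mixture $M$, say $\pi=\sum_u\omega_u\mu^u$, with
\[
  (1-t)I_d(M)-I_\ell(M)=\sum_u\omega_uJ_t(\mu^u)=\check J(\pi)\le J_t(\pi)=0 .
\]
Since $\pi$ has full support, $\check J$ has a supporting affine function $\Lambda$ at $\pi$.
Then $J_t-\Lambda\ge0$ everywhere, while $\sum_u\omega_u(J_t-\Lambda)(\mu^u)=\check J(\pi)-\Lambda(\pi)=0$.
Thus every $\mu^u$ minimises $J_t-\Lambda$, and (1) applies.
\end{proof}

The main theorem follows from the last two lemmas.

\begin{theorem}\label{thm:main}
Let $(\cC,\pi)$ be any weighted pure complex, let $\kappa$ and $\Xi$ be as in \eqref{eqn:parameters}, and let $0<\eta<1$.
Then there is a mixture $\pi=\sum_u\omega_u\mu^u$ such that every $\mu^u$ contracts to level $\ell$ at rate $(1-\eta)\kappa$, and
\[
  \sum_u\omega_u\,D(\mu^u\dv\pi)\le\frac{\Xi}{\eta}.
\]
In particular, some distribution $\mu$ with $D(\mu\dv\pi)\le\Xi/\eta$ contracts to level $\ell$ at rate $(1-\eta)\kappa$.
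\end{theorem}
\begin{proof}
Take the mixture $M$ of Lemma~\ref{lem:envelope}(2) with $t=(1-\eta)\kappa$.
By Lemma~\ref{lem:mixture},
\[
  \eta\,I_d(M)=I_d(M)-\frac{t\,I_d(M)}{\kappa}\le I_d(M)-\frac{I_d(M)-I_\ell(M)}{\kappa}\le\Xi .\qedhere
\]
\end{proof}

If every link is good, then $\Xi=0$, so all components equal $\pi$.
Letting $\eta\to0$ shows that $\pi$ contracts at rate $\kappa$.
To recover Theorem~\ref{thm:GM}, apply this with $\ell=k-1$ to the complex with facets $\cC(k)$ and weights $\pi_k$, whose links are good by \eqref{eqn:local}.

A small positive value of $\Xi$ cannot force $\pi$ itself to contract.
Take a complex whose links are all good, and add one facet of mass $\eps$ on new vertices.
The point mass on this facet has $D_\ell=D_d>0$, so there is no contraction.
On the other hand, only the empty face can have a positive defect.
Let $Z$ be the indicator of the new facet, which is determined by any one vertex.
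A mixture $M$ of the new distribution induces a mixture $M'$ of the old one, and $I_i(M)=I(U;Z)+(1-\eps)I_i(M')$ for $i=1,2$.
Hence $\xi_\emptyset(s_0)\le(s_0-1)H(Z)$ and $\Xi\le H(Z)$, which tends to zero with $\eps$.

Theorem~\ref{thm:main} does control the original walk from a warm start.

\begin{corollary}\label{cor:warm}
Let $P$ be the down-up walk of $\pi$ through level $\ell$, and let $\nu$ be a distribution with $\nu\le B\pi$.
For all $0<\eta<1$ and $n\ge0$,
\[
  D(\nu P^n\dv\pi)\le\big(1-(1-\eta)\kappa\big)^n\,D(\nu\dv\pi)+\frac{B\,\Xi}{\eta}.
\]
\end{corollary}
\begin{proof}
Take the mixture of Theorem~\ref{thm:main}, and put $t:=(1-\eta)\kappa$, $f:=\nu/\pi$ and $m_u:=\Ex_{\mu^u}f$.
Draw $U\sim\omega$, $T\sim\mu^U$, and a uniformly random $\ell$-subset $S$ of $T$.
For a random variable $V$ write $\Ent(f\mid V):=\Ex\phi(f(T))-\Ex\phi(\Ex[f(T)\mid V])$.
Then
\[
  D_d(\nu\dv\pi)-D_\ell(\nu\dv\pi)=\Ent(f\mid S)\ge\Ent(f\mid S,U)\ge t\,\Ent(f\mid U).
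\]
The first inequality is Jensen's.
The second is the contraction of $\mu^u$, applied to $f\mu^u/m_u$ for each $u$ with $m_u>0$.
Next, $\Ent(f\mid U)=D(\nu\dv\pi)-\sum_u\omega_u\phi(m_u)$, and
\[
  \phi(m_u)=\phi\big(\Ex_\nu[\mu^u/\pi]\big)\le\Ex_\nu\phi(\mu^u/\pi)\le B\,D(\mu^u\dv\pi).
\]
Therefore $D(\nu P\dv\pi)\le D_\ell(\nu\dv\pi)\le(1-t)D(\nu\dv\pi)+tB\,\Xi/\eta$.
Since $\nu P\le B\pi$, this bound can be iterated.
\end{proof}

\subsection{Comparison with \texorpdfstring{\citet{CLV21}}{Chen et al. (2021)}}

Chen, Liu and Vigoda verify the local inequalities from bounded marginals and a bound on the second eigenvalue of every link.
The next lemma extends that step to links which violate the eigenvalue bound.
Call a link \emph{$b$-bounded} if each of its vertices lies in $R\sim\pi_S$ with probability at least $b$.

\begin{lemma}\label{lem:spectral}
Let the link of $S$ be $b$-bounded, let $m:=d-|S|\ge2$ and $0\le\zeta<b/2$, and put $s:=2-2\zeta/b$.
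Writing $\lambda_r=\lambda_r(G_S)$, we have
\[
  \xi_S(s)\le\sum_{r\ge2}(\lambda_r-\zeta)_+\,\frac{1+(m-1)\lambda_r}{m}.
\]
If $\lambda_2\le\zeta$, then the link is $s$-good.
\end{lemma}
\begin{proof}
Let $\psi_1=1,\psi_2,\dots$ be an orthonormal eigenbasis of $G_S$.
For a distribution $\nu$ on the facets of the link, let $g:=\nu_1/\pi_{S,1}$ and abbreviate $D_i=D_i(\nu\dv\pi_S)$.
By \eqref{eqn:gibbs} and $\log x\le x-1$,
\[
  2D_1-D_2\le\sum_{r\ge2}\lambda_r\langle g,\psi_r\rangle^2
  \le\zeta\Var_{\pi_{S,1}}(g)+\sum_{r\ge2}(\lambda_r-\zeta)_+\langle g,\psi_r\rangle^2 .
\]
We have $\nu_1\le1/m$ and $\pi_{S,1}\ge b/m$, so $g\le1/b$.
On $[0,1/b]$ we have $\phi(x)\ge\frac b2(x-1)^2$, because $\phi''(x)=1/x$.
Thus $\Var_{\pi_{S,1}}(g)\le2D_1/b$, and
\[
  sD_1-D_2\le\sum_{r\ge2}(\lambda_r-\zeta)_+\big(\Ex_\nu\bar\psi_r\big)^2,
  \qquad\text{where }\bar\psi_r(R):=\frac1m\sum_{v\in R}\psi_r(v).
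\]
This proves the second claim.
For the first, average over the components of a mixture $\pi_S=\sum_u\omega_u\mu^u$ and use
\[
  \sum_u\omega_u\big(\Ex_{\mu^u}\bar\psi_r\big)^2\le\Ex_{\pi_S}\bar\psi_r^{\,2}=\frac{1+(m-1)\lambda_r}{m}.\qedhere
\]
\end{proof}

For $A\ge0$, define the spectral excess of a link by
\[
  e_A(S):=\sum_{r\ge2}(z_r-A)_+(1+z_r),
  \qquad\text{where } z_r:=(d-|S|-1)\,\lambda_r(G_S).
\]
Spectral independence with constant $A$ \citep{ALO20} says that $e_A(S)=0$ for every $S$.

\begin{corollary}\label{cor:spectral}
For all $b,\theta\in(0,1)$ and $A\ge0$ there is a constant $C$ with the following property.
If $d\ge C$ and all links are $b$-bounded, then $\pi$ has a mixture $M$ whose components contract to level $\lfloor(1-\theta)d\rfloor$ at rate $1/C$, and
\[
  I(M)\le\frac{C}{d^2}\sum_{j=0}^{d-2}(j+1)\Ex_{S\sim\pi_j}e_A(S)\le C\max_j\Ex_{S\sim\pi_j}e_A(S).
\]
\end{corollary}
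\begin{proof}
Let $\ell:=\lfloor(1-\theta)d\rfloor$ and $k:=\lfloor(1-\theta/2)d\rfloor$.
For $j\le k-2$ we have $d-j-1\ge\theta d/2$.
Put $\zeta_j:=A/(d-j-1)$ and $s_j:=2-2\zeta_j/b$, so that $1-4A/(b\theta d)\le s_j-1\le1$.
For large $d$ it follows that $c\le\gamma_j\le1$ for all $j<k$, where $c:=e^{-8A/(b\theta)}$.
Hence $\kappa\ge c(k-\ell)/d\ge c\theta/4$ and $W_j\le(j+1)/c$.
Lemma~\ref{lem:spectral} gives $\xi_S(s_j)\le4e_A(S)/(\theta d)^2$ for $S\in\cC(j)$.
Now apply Theorem~\ref{thm:main} with $\eta=1/2$.
\end{proof}

When $e_A$ vanishes identically, this is the uniform block factorization of \citet{CLV21}, up to the value of the constant.
Corollary~\ref{cor:spectral} allows every link to violate the eigenvalue bound.
As long as the expected excess is bounded, the information in the mixture is bounded independently of $d$.

\section{Decay of relative entropy with exceptional links}

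Let $\cB_j$ be the set of faces in $\cC(j)$ whose links are not $s_j$-good.
These links may even be disconnected.
For a facet $T$, define
\[
  h(T):=\sum_{j=0}^{k-2}\frac{\Gamma_{j+1}}{\gamma_j}\cdot\frac{|\{S\in\cB_j:S\subseteq T\}|}{\binom dj},
  \qquad
  \bar h:=\Ex_\pi h=\sum_{j=0}^{k-2}\frac{\Gamma_{j+1}}{\gamma_j}\,\pi_j(\cB_j).
\]
If $\cC$ has $n$ vertices, then Lemma~\ref{lem:defect} gives $\Xi\le\bar h\log n$.
The next theorem removes the dependence on $n$, and gives a condition under which no reweighting is needed.

\begin{theorem}\label{thm:exceptional}
Let $0<\eta<1$.
\begin{enumerate}
\item If $h(T)\le\eta$ for every facet $T$, then $\pi$ contracts to level $\ell$ at rate $(1-\eta)\kappa$.
\item If $\bar h\le\eta/4$, then some distribution $\mu$ with $D(\mu\dv\pi)\le 10\,\bar h/(\eta^2\kappa)$ contracts to level $\ell$ at rate $(1-\eta)\kappa$.
\end{enumerate}
\end{theorem}
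\begin{proof}
Let $\nu$ be a distribution on $\cC(d)$, and write $f:=\nu/\pi$ and $D_j=D_j(\nu\dv\pi)$.
For $S\in\cC(j)$ with $\nu_j(S)>0$, the quantity $s_jD_1(\nu_S\dv\pi_S)-D_2(\nu_S\dv\pi_S)$ is at most zero if $S\notin\cB_j$.
By monotonicity in the level, it is always at most $(s_j-1)D(\nu_S\dv\pi_S)$.
Moreover, since $\phi\ge0$,
\[
  \nu_j(S)\,D(\nu_S\dv\pi_S)=\pi_j(S)\Ent_{\pi_S}\big(f(S\cup\cdot)\big)
  \le\binom dj^{-1}\sum_{T\supseteq S}\pi(T)\,\phi(f(T)).
\]
By \eqref{eqn:chain}, Lemma~\ref{lem:recursion} applies with $E_j=D_j$ and
\[
  r_j=(s_j-1)\binom dj^{-1}\sum_{S\in\cB_j}\sum_{T\supseteq S}\pi(T)\,\phi(f(T)).
\]
As $(s_j-1)W_j=\Gamma_{j+1}/\gamma_j$, we obtain
\begin{equation}\label{eqn:weighted}
  D_d-\frac{D_d-D_\ell}{\kappa}\le\Ex_\pi\big[h\,\phi(f)\big].
\end{equation}
Part (1) follows because $\Ex_\pi\phi(f)=D_d$.

For (2), let $\Omega:=\{T:h(T)\le\eta/2\}$ and $t:=(1-\eta)\kappa$.
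Markov's inequality gives $\pi(\Omega)\ge1-2\bar h/\eta\ge1/2$.
If $\nu$ is supported on $\Omega$, then $\phi(f)=1$ outside $\Omega$, so the right side of \eqref{eqn:weighted} is at most $\frac\eta2D_d+\bar h$.
For such $\nu$ we therefore have
\begin{equation}\label{eqn:coercive}
  J_t(\nu)=D_d-D_\ell-(1-\eta)\kappa D_d\ge\kappa\Big(\frac\eta2\,D(\nu\dv\pi)-\bar h\Big).
\end{equation}
Let $\mu$ minimise $J_t$ among the distributions on $\Omega$.
By Lemma~\ref{lem:envelope}(1) with $\Lambda=0$, it contracts at rate $t$.
Comparing it with $\pi(\cdot\mid\Omega)$ gives $J_t(\mu)\le-\log\pi(\Omega)\le4\bar h/\eta$.
By \eqref{eqn:coercive},
\[
  D(\mu\dv\pi)\le\frac2\eta\Big(\bar h+\frac{4\bar h}{\eta\kappa}\Big)\le\frac{10\,\bar h}{\eta^2\kappa}.\qedhere
\]
\end{proof}

A small example separates part (1) from Theorem~\ref{thm:GM}.
Let $\pi$ be uniform on $\{0,1\}^d$ with the first two unit vectors removed, and take $k=d$ and $\ell=d-1$.
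Pinning the last $d-2$ coordinates to zero gives a disconnected link, so Theorem~\ref{thm:GM} yields no positive rate.
Any other link with $m\ge2$ free coordinates is a cube with at most two points missing, and its graph is connected.
Its edge weights agree, up to factors $1+O(2^{-m})$, with those of the full cube, for which $\lambda_2=0$.
For large $m$ it is therefore $(2-O(2^{-m}))$-good, by Lemma~\ref{lem:spectral} with $b=1/4$.
Each of the finitely many remaining types of link is $s$-good for some $s>1$, by connectedness \citep{AG76}.
So we can choose a profile with all $\gamma_j=\Theta(1)$ and only one exceptional face.
Then $h=O(1/d)$, and part (1) gives the rate $\Omega(1/d)$.

\section{Optimality}

We first show that the rate $\kappa$ cannot be increased.
The local inequalities for our examples come from the following estimate for two biased bits.
Its first step is the scalar case of an inequality of \citet{RX16}; see also \citet{BCL94}.

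\begin{lemma}\label{lem:two-point}
Let $1<p<2$, and let $X,Y$ be $\{0,1\}$-valued with common mean $q\in(0,1)$.
If $|\Cov(X,Y)|\le(p-1)(1-q)^2q^{2/p}$, then
\begin{equation}\label{eqn:hyper}
  \Ex\big[g(X)\tilde g(Y)\big]\le\|g(X)\|_p\,\|\tilde g(Y)\|_p
  \qquad\text{for all }g,\tilde g\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $Z\ge-1$ have mean zero, and put $F(z):=\|1+zZ\|_p^2$.
Then $F(0)=1$ and $F'(0)=0$.
For $0\le z<1$, convexity of $x\mapsto x^{2/p}$ followed by H\"older's inequality gives
\[
  F''(z)\ge2(p-1)\,\|1+zZ\|_p^{2-p}\,\Ex\big[(1+zZ)^{p-2}Z^2\big]\ge2(p-1)\|Z\|_p^2 .
\]
Hence $\|1+Z\|_p^2\ge1+(p-1)\|Z\|_p^2$.

By scaling, we may assume that $g(X)=1+\alpha(X-q)$ and $\tilde g(Y)=1+\tilde\alpha(Y-q)$.
We have $\|X-q\|_p=\|Y-q\|_p\ge(1-q)q^{1/p}$.
The inequality above and Cauchy--Schwarz now give
\[
  \|g(X)\|_p\|\tilde g(Y)\|_p\ge1+(p-1)|\alpha\tilde\alpha|(1-q)^2q^{2/p}
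  \ge1+\alpha\tilde\alpha\Cov(X,Y)=\Ex\big[g(X)\tilde g(Y)\big].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $2>s_0\ge s_1\ge\dots\ge s_{d-2}>1$, let $\eps>0$, and let $K\ge0$.
There is a spin system $\pi$ on $d$ coordinates that satisfies \eqref{eqn:local} in every link and has the following properties.
\begin{enumerate}
\item For each $1\le\ell<d$, no distribution $\mu$ with $D(\mu\dv\pi)\le K$ contracts to level $\ell$ at rate $1-\Gamma_\ell/\Gamma_d+\eps$.
\item $\rho(P^\vee_d)\le1-\Gamma_{d-1}/\Gamma_d+\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $0\le r\le d$ let $c(r):=\sum_{i<r}\sigma^i\gamma_i$, where $\sigma>1$ is so close to $1$ that
\begin{equation}\label{eqn:sigma}
  \frac{c(\ell)}{c(d)}>\frac{\Gamma_\ell}{\Gamma_d}-\eps\qquad(1\le\ell<d).
\end{equation}
Define a distribution on $\{0,1\}^d$ by $\beta(x)\propto e^{-Lc(|x|)}$, where $|x|$ is the number of ones.
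Asymptotic notation in this proof refers to $L\to\infty$.
Since $c(0)=0$ and $c$ is strictly increasing, the completion by zeros dominates, and
\begin{equation}\label{eqn:partial}
  \text{a partial assignment with $r$ ones has $\beta$-probability }(1+o(1))\,e^{-Lc(r)}.
\end{equation}
Let $\pi$ be the law of the $d$ rows of a $d\times N$ matrix whose columns are independent samples from $\beta$.
Thus each spin takes values in $\{0,1\}^N$.
We take $L$ large first, and then $N$ large.

\emph{The local inequalities.}
Pin $j\le d-2$ coordinates of $\beta$, of which $r\le j$ are ones, and let $X,Y$ be two free coordinates.
By \eqref{eqn:partial}, their common mean is $q=(1+o(1))e^{-L\sigma^r\gamma_r}$, and
\[
  \Pr[X=Y=1]=(1+o(1))\,q^{1+\sigma(s_r-1)} .
\]
We have $1+\sigma(s_r-1)>s_r\ge s_j$ and $2>s_j$, so $|\Cov(X,Y)|=o(q^{s_j})$.
For large $L$, Lemma~\ref{lem:two-point} gives \eqref{eqn:hyper} with $p:=2/s_j$, for all of the finitely many pinnings.

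Inequality \eqref{eqn:hyper} tensorises in the usual way.
If it holds for two independent pairs $(X,Y)$ and $(X',Y')$, then integrating one pair at a time gives
\[
  \Ex\big[g(X,X')\tilde g(Y,Y')\big]\le\Ex\big[\|g(X,\cdot)\|_p\|\tilde g(Y,\cdot)\|_p\big]\le\|g\|_p\|\tilde g\|_p .
\]
Let $S$ pin $j$ rows of the matrix.
The columns remain independent, so \eqref{eqn:hyper} holds for any two of the $m=d-j$ free rows $X_i$.
For a function $g\ge0$ on the vertices of the link, put $n_i:=\|g(i,X_i)\|_p$.
Then
\begin{equation}\label{eqn:quadratic}
  \langle g,G_Sg\rangle\le\frac1{m(m-1)}\sum_{i\ne i'}n_in_{i'}
  \le\Big(\frac1m\sum_in_i\Big)^2\le\Big(\frac1m\sum_in_i^p\Big)^{2/p}=\|g\|_{L^p(\pi_{S,1})}^2 .
\end{equation}
Given $\tau$, take $g=(\tau_1/\pi_{S,1})^{1/p}$.
The right side of \eqref{eqn:quadratic} is then $1$, and \eqref{eqn:gibbs} gives \eqref{eqn:local}.

\emph{Proof of (2).}
Under $P^\vee_d$, the first column evolves by the Glauber dynamics $P$ of $\beta$.
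Using functions of this column shows that $\rho(P^\vee_d)\le\rho(P)$.
Let $\nu(x)\propto L^{|x|}$ on $\{0,1\}^d$, and let $f:=\nu/\beta$.
Then $\log f(x)=Lc(|x|)+O(\log L)$, and $\nu$ gives mass $1-o(1)$ to the all-ones vector.
From that vector, $P$ moves to a vector with $d-1$ ones with probability $1-o(1)$.
Therefore
\[
  \rho(P)\le\frac{\Ex_\nu[\log f-P\log f]}{\Ex_\nu\log f}=\frac{c(d)-c(d-1)}{c(d)}+o(1),
\]
and (2) follows from \eqref{eqn:sigma}.

\emph{Proof of (1).}
Let $\delta$ be the point mass at the all-ones vector.
By \eqref{eqn:partial}, $D_j(\delta\dv\beta)=Lc(j)+o(1)$.
So for large $L$, which we now fix, the inequalities
\begin{equation}\label{eqn:point-mass}
  D_\ell(\delta\dv\beta')>\Big(\frac{\Gamma_\ell}{\Gamma_d}-\eps\Big)D_d(\delta\dv\beta')\qquad(1\le\ell<d)
\end{equation}
hold for $\beta'=\beta$.
By continuity and Pinsker's inequality, we can choose $N$ so that every $\beta'$ with $D(\beta'\dv\beta)\le K/N$ has full support and satisfies \eqref{eqn:point-mass}.

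Suppose that $D(\mu\dv\pi)\le K$.
Divergence from a product measure is at least the sum of the marginal divergences.
Hence some column has, under $\mu$, a law $\beta'$ with $D(\beta'\dv\beta)\le K/N$.
Let $\nu$ be $\mu$ conditioned on this column being all ones.
Then $D_d(\nu\dv\mu)=D_d(\delta\dv\beta')$, while $D_\ell(\nu\dv\mu)\ge D_\ell(\delta\dv\beta')$ by data processing.
Now (1) follows from \eqref{eqn:point-mass}.
\end{proof}

With $K=0$, this shows that Theorem~\ref{thm:GM} is sharp for these profiles.
With general $K$, it shows that the rate in Theorem~\ref{thm:main} cannot be raised above $\kappa$, even if a constant is added to the bound on the information.
We make no claim about profiles that are not monotone.

We turn to the bound $\Xi/\eta$.

\begin{proposition}\label{prop:information}
Consider Theorem~\ref{thm:main} with $k=d$, $\ell=d-1$ and all $s_j=2$, so that $\kappa=1/d$ and $W_j=j+1$.
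\begin{enumerate}
\item The theorem becomes false if any one of the weights $W_j$ is decreased.
\item Already for $d=2$, the factor $1/\eta$ cannot be replaced by a function that is $o(1/\eta)$ as $\eta\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Fix $0\le j\le d-2$ and a prime $q\ge d$.
Let $\pi$ be the law of the values, at $d$ distinct points, of a uniformly random polynomial of degree at most $j$ over $\mathbb F_q$.
Two free coordinates are independent unless exactly $j$ coordinates are pinned, in which case their mutual information is $\log q$.
By Lemma~\ref{lem:defect}(3), the defects are at most $\log q$ at level $j$ and vanish at the other levels.
Any $d-1$ coordinates determine the polynomial, so $D_{d-1}=D_d$, and only point masses contract at a positive rate.
A mixture of $\pi$ into point masses has information $(j+1)\log q$.
Now let $\eta\to1$.

(2) Let $\pi$ be uniform on the pairs $(x,y)\in\mathbb F_2^n\times\mathbb F_2^n$ with $x\cdot y=1$.
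Both marginals are uniform on the nonzero vectors, and $\Xi\le I_\pi(X;Y)\le\log2$.
Let $\eta:=1/(10n)$, and suppose that $\mu$ contracts at rate $(1-\eta)/2$.
It suffices to show that $D(\mu\dv\pi)=\Omega(n)$.

Applying the contraction to point masses and averaging over $\mu$ gives $H_\mu(X)+H_\mu(Y)\le(1+\eta)H_\mu(X,Y)$.
Thus $I_\mu(X;Y)\le2\eta n\log2=\frac15\log2$.
By data processing, the product $\mu_X\otimes\mu_Y$ of the marginals gives mass at least $2^{-1/5}>0.87$ to $\supp\pi$.
Hence
\[
  \Big|\sum_{x,y}\mu_X(x)\mu_Y(y)(-1)^{x\cdot y}\Big|\ge0.74 .
\]
Call a point heavy for a marginal if its mass exceeds $2^{-2n/3}$.
The matrix $((-1)^{x\cdot y})$ has norm $2^{n/2}$, and the non-heavy part of each marginal has Euclidean norm at most $2^{-n/3}$.
So the terms in which neither point is heavy contribute at most $2^{-n/6}$ in absolute value.
For large $n$, one of the marginals therefore gives mass at least $1/3$ to its heavy points.
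There are at most $2^{2n/3}$ such points, so their mass under the corresponding marginal of $\pi$ is at most $2^{1-n/3}$.
Data processing gives $D(\mu\dv\pi)\ge\frac13(\frac n3-1)\log2-\log2$.
\end{proof}

\subsection{Comparison with \texorpdfstring{\citet{AL20}}{Alev and Lau (2020)}}

Write $s_j=2/(1+a_j)$.
Expanding \eqref{eqn:quadratic} to second order at $g=1$ shows that the examples of Theorem~\ref{thm:sharp} have $\lambda_2(G_S)\le a_j$ for all $S\in\cC(j)$.
Under this condition, \citet[Theorem 1.5]{AL20} prove that
\begin{equation}\label{eqn:AL}
  1-\lambda_2(P^\vee_d)\ge\frac1d\prod_{j=0}^{d-2}(1-a_j).
\end{equation}
In contrast, Theorems~\ref{thm:GM} and~\ref{thm:sharp} show that, for $0<a_0\le\dots\le a_{d-2}<1$, the infimum of $\rho(P^\vee_d)$ over all complexes satisfying \eqref{eqn:local} is exactly
\begin{equation}\label{eqn:exact}
  1-\frac{\Gamma_{d-1}}{\Gamma_d}=\frac1{\Gamma_d}\prod_{j=0}^{d-2}\frac{1-a_j}{1+a_j}.
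\end{equation}
The same is true of the best rate of contraction to level $d-1$.

If all $a_j$ equal $a\in(0,1)$, the ratio of \eqref{eqn:exact} to the bound in \eqref{eqn:AL} is at most $d(1+a)^{-(d-1)}$, which is exponentially small.
For the profile $a_j=A/(d-j-1)$ of spectral independence, with $0<A<1$ fixed, we have $\gamma_j=\Theta\big((1-j/d)^{2A}\big)$ and $\Gamma_d=\Theta(d)$.
The bound in \eqref{eqn:AL} is then $\Theta(d^{-1-A})$, while \eqref{eqn:exact} is $\Theta(d^{-1-2A})$.
So the factor $2$ in the exponent, which can be avoided for variance, is necessary for relative entropy.

\end{document}
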